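# The resolution of few-copy Gaussianity tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Gaussian states can be tested with a number of copies independent of the number of modes $n$. For closely spaced distance thresholds, the known mode-independent tester measures blocks whose size is inversely proportional to the relative gap. We study how large the blocks must be, for pure inputs and small thresholds. Let $k=2$ for fermionic and centered bosonic Gaussian states, and $k=3$ for general bosonic Gaussian states. For every fixed $q\ge k-1$, distinguishing trace distance $b$ from $b-c\,b^{(q+1)/k}$ requires $\Omega(\sqrt{n/\log n})$ copies when measurements act adaptively on $q$ copies at a time. We attain this exponent whenever $q=kt-1$ with integer $t\ge2$. A gap $\Delta\ge b^t\operatorname{polylog}(b/\Delta)$ can then be resolved with $\Delta^{-2}\operatorname{polylog}(b/\Delta)$ copies, independently of $n$ and of the energy. All constants depend on $q$. Thus every $k$ additional copies per block give one more power of the distance in precision, and no fixed block size gives mode-independent tolerant testing at all thresholds.

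## I. Introduction

Gaussian states are the reference point for free-fermion physics and quantum optics. A prepared state is rarely exactly Gaussian, so its distance from the Gaussian family is often the quantity of interest. Estimating this distance has two costs: the total number of copies, and the number that must be held and measured together. We call the second the *block size*.

Yaghubi Rad et al. [1] and concurrent works [2–4] recently showed that pure-state Gaussianity can be tested with mode-independent sample complexity. Blocks of two or three copies suffice. Ref. [1] also treats *tolerant* testing, which distinguishes distance at most $a$ from distance at least $b=(1+\eta)a$. For $\eta\le1$ and $a\le\eta/100$, its tester uses the optimal $O((b-a)^{-2})$ copies, but in blocks of size $\lceil12/\eta\rceil$. Resolving a one-percent gap therefore takes joint measurements on 1200 copies. This raises the question:

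> *How finely can measurements on $q$ copies resolve the distance to the Gaussian family, if the sample complexity may not depend on the number of modes?*

For pure inputs at small distance $b$, we prove a limit of order $b^{(q+1)/2}$ for fermions and centered bosons. For general bosons and $q\ge2$, the limit is $b^{(q+1)/3}$. Below these limits the sample complexity grows at least polynomially with the number of modes. We reach the limits up to logarithmic factors for $q=3,5,7,\dots$ and $q=5,8,11,\dots$, respectively.

The condition $a\lesssim\eta$ of Ref. [1] reads $b-a\gtrsim b^2$. Up to logarithmic factors, it is therefore the range of three-copy measurements for fermions and of five-copy measurements for general bosons. Smaller blocks cannot cover this range, and larger blocks of constant size go beyond it.

## II. Main results and techniques

Let $\mathcal T$ be the family of pure fermionic Gaussian states $\mathcal G_{\rm F}$, centered pure bosonic Gaussian states $\mathcal G_0$, or all pure bosonic Gaussian states $\mathcal G$. Put

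$$
d(\psi)=\Big(1-\sup_{g\in\mathcal T}|\langle g|\psi\rangle|^2\Big)^{1/2},\qquad
k=\begin{cases}2,&\mathcal T=\mathcal G_{\rm F},\ \mathcal G_0,\\ 3,&\mathcal T=\mathcal G.\end{cases}
$$

An $(a,b)$ tester accepts pure inputs with $d\le a$ and rejects those with $d\ge b$. It has *block size* $q$ if each round applies an arbitrary measurement to at most $q$ fresh copies and keeps only the classical outcome. Measurements may depend on all earlier outcomes.

**Theorem 1 (Tolerant testing with fixed blocks).** *For every integer $t\ge2$ there is a constant $C$ with the following property. Let $0\le a<b\le1$ and $0<\delta\le1/3$, and put $\Delta=b-a$ and $L=\log(eb/\Delta)$. If*

$$\Delta\ge C\,b^{t}L^{C},$$

*then there is an $(a,b)$ tester with block size $kt-1$ and error at most $\delta$ that uses at most $CL^C\Delta^{-2}\log(1/\delta)$ copies. No assumption on the number of modes, parity or energy is needed.*

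Up to the factor $CL^C$, this copy count matches the lower bound of Ref. [1] for unrestricted measurements. The next theorem shows that the exponent $t$ cannot be increased, and that it cannot be reached with smaller blocks.

**Theorem 2 (Resolution limit).** *For every integer $q\ge k-1$ there is $c>0$ with the following property. Suppose $0\le a<b\le c$ and*

$$b-a\le c\,b^{(q+1)/k}.$$

*Then every $(a,b)$ tester on $n\ge2q+2$ modes with block size $q$ and error at most $1/3$ uses at least $c\sqrt{n/\log n}$ copies. This holds even for inputs with at most $2q+2$ particles.*

| Finest mode-independent gap as $b\to0$, up to logarithms | $b^2$ | $b^3$ | $b^4$ | $b^t$ |
|---|---|---|---|---|
| Block size for $\mathcal G_{\rm F}$ and $\mathcal G_0$ | 3 | 5 | 7 | $2t-1$ |
| Block size for $\mathcal G$ | 5 | 8 | 11 | $3t-1$ |

**Corollary 3 (Optimal block size).** *For $\alpha>1$, let $q_*(\alpha)$ be the least block size that allows mode-independent $(b-b^\alpha,b)$ testing for all sufficiently small $b$. Then*

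$$\lceil k\alpha\rceil-1\le q_*(\alpha)\le k\lfloor\alpha\rfloor+k-1 .$$

*The bounds coincide when the fractional part of $\alpha$ exceeds $1-1/k$.*

*Proof.* Theorem 2 excludes every $q\ge k-1$ with $(q+1)/k<\alpha$, and hence all smaller block sizes. Theorem 1 applies with $t=\lfloor\alpha\rfloor+1$. ∎

### A. Testers and implementation

Let $\Gamma(O)$ be the unitary that mixes $q$ copies by an orthogonal matrix $O$. Tensor powers of target states (even ones, for fermions) are fixed by the group

$$K_q=O(q)\quad(k=2),\qquad K_q=\{O\in O(q):O\mathbf 1=\mathbf 1\}\quad(k=3),$$

where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. The projector tests of Ref. [1] average copy rotations uniformly. We average them with *signed* weights.

Each round draws a random $O\in K_q$ and performs a Hadamard test of $\Gamma(O)$, which is a product of $O(nq^2)$ one- and two-mode Gaussian gates. The outcome is recorded with a sign that depends on $O$. The weights depend on $k$, $t$ and $\Delta/b$, but not on $n$. We prove that they exist and do not give a closed form.

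### B. Reconstruction and lower bounds

*Reconstruction.* Expand $\langle\psi^{\otimes q}|\Gamma(O)|\psi^{\otimes q}\rangle$ around a closest target. The constant term is $(1-d^2)^q$. A term of order $d^{r+s}$ depends on one $r\times s$ submatrix of $O$, and it vanishes to third order in each row and column. We show that when $q=kt-1$, one signed measure of small total variation nearly cancels all terms with $r+s\le t$. The highest order rests on a stable form of Gleason's theorem. That estimate holds for orthonormal bases of at least three vectors and regular simplices with at least five vertices, which accounts for the first column of the table.

*Lower bounds.* For general bosons, the hard states are built from

$$|0\rangle+x|1\rangle\pm x^3|q+1\rangle .$$

Both are within $O(x^3)$ of the Gaussian family. The closest Gaussian state has amplitude of order $x^{q+1}$ on $|q+1\rangle$, so the two distances differ by at least order $x^{q+1}$. After a random phase rotation, however, $q$ copies carry no information about the sign. Placing the state in a random mode prevents a tester from building a phase reference over successive rounds.

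## III. Discussion and conclusion

### A. Related work

*Gaussianity testing.* The closest work is Ref. [1], whose closest-target expansion and global robustness bounds we use. Iyer et al. [2] give tolerant testers on two or three copies when $b/a$ exceeds a constant. Hadamard tests of a fixed copy rotation appear in Girardi et al. [5]. Arulandu et al. [6] give a bosonic tolerant tester for arbitrary thresholds and mixed inputs, with a copy count that grows with $n$. To our knowledge, neither a tradeoff between block size and gap nor a mode-independent fixed-block tester for vanishing relative gap was known.

*Hierarchies of multi-copy measurements.* Separations between block sizes are known for other tasks [7–9]. Theorem 2 follows the pattern of Ye, Liu and Deng [8], who compare spectra with matching low moments. Here the inputs are pure, the randomization must preserve Gaussianity, and the separation in distance has to match Theorem 1.

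*Techniques.* Lemma C.4 is a quantitative version of the harmonic argument of Gleason [10]; non-orthogonal frames are treated by the same method in Ref. [11]. For three orthogonal axes, Refs. [1,3] bound the relevant eigenvalues from above, whereas we bound them from below. Obtaining a linear estimator from a stability inequality by duality is standard [12]. So is summing Hellinger distances along a protocol [13].

### B. Conclusion and open questions

For small thresholds and $q=kt-1$ with $t\ge2$, we have determined the resolution exponent of $q$-copy Gaussianity tests. For the other $q\ge2k-1$, we only place it between $\lfloor(q+1)/k\rfloor$ and $(q+1)/k$. We do not know whether the logarithmic factors in Theorem 1 are necessary, or whether the dependence on $n$ in Theorem 2 is optimal. We also have not tracked the dependence of the constants on $q$. That would be needed to find the block size when $b$ is fixed and $\Delta\to0$.

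---

# Supplementary Material

## Appendix A: Reader's guide

1. **Appendix B: Collect the tools.** We state the cited results and two analytic lemmas.
2. **Appendix C: Recover a constant term from submatrix sums.** This part concerns only functions on $K_q$. It produces the signed measure of Proposition C.1.
3. **Appendix D: Turn the measure into a tester.** This proves Theorem 1.
4. **Appendix E: Construct and hide a hard pair.** This proves Theorem 2 and is independent of Appendices C and D.

The constants $c,C$ may change from line to line. They never depend on $n$ or on the input. We write $O_{IJ}$ for the submatrix with rows $I$ and columns $J$, and $\Omega$ for the vacuum. The space $\mathcal E'(\mathcal U)$ of compactly supported distributions is the dual of $C^\infty(\mathcal U)$.

## Appendix B: Preliminaries

### 1. Gaussian states

Identify $s$ copies with the Fock space over $\mathbb C^n\otimes\mathbb C^s$, using Jordan–Wigner ordering for fermions. For a contraction $A:\mathbb C^s\to\mathbb C^r$, let $\Gamma(A)$ be the second quantization of $I_n\otimes A$. It is a contraction, and $\Gamma(AB)=\Gamma(A)\Gamma(B)$. We use three facts from Ref. [1, Appendices D–F].

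**(G1)** A closest target exists. For fermions, suppose that it is even. Then there is a Gaussian unitary $W$ such that, up to a phase,

$$W\psi=\sqrt{1-d^2}\,\Omega+\xi,\qquad\|\xi\|=d=d(\psi).$$

The vector $\xi$ has no component with $0$ or $2$ particles, and for $k=3$ it also has none with $1$ particle. For $k=2$, $W$ involves no displacement.

**(G2)** There is a $k$-copy test whose rejection probability lies in $[d^2/24,\,3d^2]$ for every pure input.

**(G3)** Appending vacuum modes does not change $d$.

The unitary $W^{\otimes q}$ in (G1) commutes with $\Gamma(O)$ for all $O\in K_q$. Indeed, a quadratic Hamiltonian summed over the copies is invariant under $O(q)$, and a common displacement is invariant when $O\mathbf 1=\mathbf 1$.

### 2. Analytic tools

For $0<\tau\le1$, write $L_\tau=\log(e/\tau)$.

**Lemma B.1 (Derivatives from real values).** *Let $f$ be holomorphic with $|f|\le B$ on a polydisc of radius $8\rho$ about a point of $\mathbb R^N$. Let $Q$ be the real cube of half-side $\rho$ about that point. For every multi-index $\beta$ and $0<\tau\le1$,*

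$$\sup_Q|\partial^\beta f|\le CL_\tau^C\inf_{P}\|f-P\|_{L^2(Q)}+C\tau B .$$

*Here $P$ ranges over polynomials of degree less than $|\beta|$, including $0$, and $C$ depends only on $N,\rho,\beta$.*

*Proof.* By Cauchy's estimates, a Taylor polynomial $T$ of some degree $|\beta|\le D\le CL_\tau$ satisfies $|f-T|+|\partial^\beta(f-T)|\le C\tau B$ on $Q$. The Markov and Nikolskii inequalities give

$$\sup_Q|\partial^\beta T|=\sup_Q|\partial^\beta(T-P)|\le C(D+1)^{2|\beta|+N}\|T-P\|_{L^2(Q)}.$$

This proves the claim with error term $C\tau L_\tau^CB$. Now replace $\tau$ by $\tau^2$. ∎

We also use the Ehrenpreis–Malgrange theorem [14]. Let $\mathcal U\subset\mathbb R^N$ be open and convex, and let $P_1,\dots,P_m$ be constant-coefficient differential operators. Then the map $f\mapsto(P_if)_i$ from $C^\infty(\mathcal U)$ to $C^\infty(\mathcal U)^m$ has closed range, and exponential-polynomial solutions span a dense subspace of its kernel.

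**Lemma B.2 (Division).** *Let $\mathcal U\subset\mathbb R^N$ be open and convex, and let $M_1,\dots,M_m$ be multi-indices. Suppose $\nu\in\mathcal E'(\mathcal U)$ vanishes on every monomial not divisible by any $x^{M_i}$. Then $\nu(f)=\sum_i\nu_i(\partial^{M_i}f)$ for some $\nu_i\in\mathcal E'(\mathcal U)$.*

*Proof.* The Taylor series of an entire solution of $\partial^{M_1}f=\dots=\partial^{M_m}f=0$ contains only such monomials. By density, $\nu$ vanishes on the whole kernel. By the open mapping theorem, it factors continuously through the closed range. Extend it by Hahn–Banach. ∎

Finally, the logarithmic Sobolev inequality on $U(n)$ [15] and the Otto–Villani theorem [16] give a transport inequality. Every probability measure $\pi$ on $U(n)$ has a coupling $(V,V')$ with Haar measure such that

$$\mathbb E\|V-V'\|_{\rm HS}^2\le\frac{C_0}{n}\,D_{\rm KL}(\pi\,\|\,\mathrm{Haar}),\tag{B1}$$

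where $C_0$ is universal.

## Appendix C: General reconstruction argument

Fix $t\ge2$ and $q=kt-1$. Call a function of an $r\times s$ matrix *symmetric* if it is invariant under row and column permutations. For $k=2$, we also require invariance under sign changes of rows and columns.

A *family of level $\ell$* consists of a constant $\varphi_0$ and symmetric functions $\varphi_{rs}$, for $r,s\ge1$ with $r+s\le\ell$. Its *sum* is

$$\Phi(O)=\varphi_0+\sum_{r,s}\ \sum_{|I|=r,\,|J|=s}\varphi_{rs}(O_{IJ}),\qquad O\in K_q.$$

An exponent matrix $M$ is *admissible* if all its row and column sums are at least $3$. A family of level $t$ is *admissible* if each $\varphi_{rs}$ has the following properties:

- It is holomorphic on the complex operator-norm unit ball and continuous on its closure.
- Its Taylor series contains only monomials $A^M$ with $M$ admissible.

Let $\|\varphi\|$ be the largest supremum norm of the $\varphi_{rs}$ on these balls, with $\varphi_0$ excluded. Put $\|\Phi\|=\sup_{K_q}|\Phi|$.

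**Proposition C.1 (Signed averages).** *For every $0<\tau\le1$ there is a real measure $\mu$ on $K_q$, with total mass $1$ and total variation $\|\mu\|\le CL_\tau^C$, such that every admissible family satisfies*

$$\Big|\int\Phi\,d\mu-\varphi_0\Big|\le\tau\|\varphi\| .$$

Call a quantity *controlled* if its modulus is at most $CL_\tau^C\|\Phi\|+C\tau\|\varphi\|$ for all admissible families and all $0<\tau\le1$. We will show that $\varphi_0$ is controlled and then dualize.

### 1. Submatrices of copy rotations

For a real $r\times s$ matrix $A$, put

$$
G(A)=\begin{pmatrix}I&A\\A^{\mathsf T}&I\end{pmatrix}\ \ (k=2),\qquad
G(A)=\begin{pmatrix}I&A&\mathbf 1\\A^{\mathsf T}&I&\mathbf 1\\\mathbf 1^{\mathsf T}&\mathbf 1^{\mathsf T}&q\end{pmatrix}\ \ (k=3).
$$

Then $G(O_{IJ})$ is the Gram matrix of $(e_i)_{i\in I}$, $(Oe_j)_{j\in J}$ and $\mathbf 1$. Throughout this subsection, $\mathbf 1$ is omitted when $k=2$.

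Let $\mathcal U_{rs}=\{A:G(A)>0\}$. This set is open, convex, invariant under the symmetries above, and contained in the open unit ball. It contains $0$ when $r+s\le t$. Submatrices of its elements lie in the corresponding smaller sets.

**Lemma C.2 (Completions).** *Let $r+s+k-2\le q$ and $A\in\mathcal U_{rs}$, where empty matrices are allowed.*

1. *Some $O\in K_q$ has upper-left block $A$. Any such $O$ extends to a smooth choice of completions of all matrices near $A$.*
2. *Any two completions are related by $O'=gOh$, where $g\in K_q$ fixes $e_1,\dots,e_r$ and $h\in K_q$ fixes $e_1,\dots,e_s$.*
3. *Some completion has $O_{IJ}\in\mathcal U_{|I||J|}$ for all nonempty $I,J$ with $|I\cup[r]|+|J\cup[s]|+k-2\le q$.*

*Proof.* (1) Choose a matrix $V$ with $q$ rows and $V^{\mathsf T}V=G(A)$. Equality of Gram matrices gives orthogonal matrices $g_1,g_2$ that carry $(e_1,\dots,e_r,\mathbf 1)$ and $(e_1,\dots,e_s,\mathbf 1)$, respectively, to the corresponding columns of $V$. Take $O=g_1^{\mathsf T}g_2$.

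Given a completion $O$, start instead from $g_1=I$ and $g_2=O$, and deform $V$ to $VG(A)^{-1/2}G(A')^{1/2}$. Gram–Schmidt makes $g_1,g_2$ smooth in $A'$.

(2) Equality of Gram matrices gives an orthogonal $g$ that fixes $e_1,\dots,e_r,\mathbf 1$ and sends $Oe_j$ to $O'e_j$ for $j\le s$. Put $h=(gO)^{-1}O'$.

(3) Replace $O$ by $gOh$, with $g,h$ Haar random in the two stabilizers. Fix $I,J$ and reveal the additional vectors $g^{\mathsf T}e_i$ and $Ohe_j$ one at a time. Let $E$ be the span of $\mathbf 1$ and the earlier vectors of the same frame. The component of the new vector in $E^\perp$ is uniform on a sphere of positive radius. The span of $\mathbf 1$ and all earlier vectors is a proper subspace containing $E$, so the new vector avoids it almost surely. The Gram matrix is therefore almost surely positive definite. There are finitely many pairs $I,J$. ∎

In particular, the open set

$$K^\circ=\{O\in K_q:\ O_{IJ}\in\mathcal U_{|I||J|}\text{ for all nonempty }I,J\text{ with }|I|+|J|\le t\}$$

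is nonempty. A *smooth family* is one with $\varphi_{rs}\in C^\infty(\mathcal U_{rs})$. If its level is at most $t$, its sum is smooth on $K^\circ$.

### 2. Isolating one term

Enlarge an $r\times s$ matrix $A$ to a matrix $X$ by giving every row $k-1$ partner rows. Do the same either for all columns, or for all columns but the last. A row or column together with its partners is a *group*. An unpartnered column is a group by itself.

Rotate each group of size $k$ by $e^{\theta\Lambda}$, with a separate angle for each group, where

$$\Lambda=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \ (k=2),\qquad
\Lambda=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}\ \ (k=3).$$

The original row or column is listed first. These rotations commute with one another. When $X$ is a submatrix of $O$, they are left or right multiplications by elements of $K_q$.

Let $\mathsf D_\theta$ be the product, over the groups of size $k$, of the operators "rotate the argument, minus the identity". Let $\partial_\theta$ differentiate once in each angle at $\theta=0$. Define

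$$F_\theta(X)=\mathsf D_\theta\sum_\sigma\varphi_{rs}(X_\sigma),$$

where $\sigma$ selects one member from every group.

For admissible $M$, form $\widetilde M$ as follows. In each row, move one of the derivatives in $\partial^M$ to the first partner row. Then, in each partnered column, move one derivative to the first partner column.

**Lemma C.3 (Derivative identity).** *If $\varphi_{rs}$ is smooth near every $X_\sigma$, then $\partial_X^{\widetilde M}\partial_\theta F_\theta(X)=\partial^M\varphi_{rs}(A)$.*

*Proof.* The operator $\partial_\theta\mathsf D_\theta$ is the product of the commuting rotation generators. Fix $\sigma$ and a row group, and apply the generator of that group last. It acts on a function that depends on the group only through the selected row. The velocity of that row is a linear combination of the other rows of the group. Hence the $\sigma$-term is linear in the unselected rows of the group. The same holds for columns.

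The operator $\partial^{\widetilde M}$ differentiates at least twice in every original row and column. It therefore kills each term in which some original row or column is unselected. Only the term with $X_\sigma=A$ remains.

In this term, $\partial^{\widetilde M}$ differentiates exactly once in the first partner of a given row. That partner has coefficient $1$ in the velocity. The derivative therefore removes the generator and replaces it by the corresponding derivative in the original row. Doing this for every group of size $k$ restores $\partial^M$. ∎

### 3. A stable Gleason estimate

**Lemma C.4 (Frame functions).** *Let $m\ge2k-1$, and let $S=K_me_1$, a sphere of dimension $m-k+1$ with uniform probability measure. For $\Psi\in L^2(S)$, let $\Psi_{\le2}$ be its projection onto polynomials of degree at most $2$. For every constant $\gamma$,*

$$\|\Psi-\Psi_{\le2}\|_2^2\le\frac8m\,\mathbb E_{h\in K_m}\Big|\gamma+\sum_{j=1}^m\Psi(he_j)\Big|^2 .$$

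*Proof.* Center and rescale $S$ to the unit sphere in $\mathbb R^D$, where $D=m-k+2$. Then $K_m$ acts as $O(D)$. Distinct points $e_j$ have inner product $z=0$ if $k=2$, and $z=-1/D$ if $k=3$.

Expand $\Psi=\sum_\ell\Psi_\ell$ in spherical harmonics. Different degrees contribute orthogonal functions of $h$. By the Funk–Hecke formula, the expectation is at least

$$m\sum_{\ell\ge3}\big(1+(m-1)P_\ell(z)\big)\|\Psi_\ell\|_2^2,\qquad P_\ell(z)=\mathbb E\big(z+i\sqrt{1-z^2}\,w\big)^\ell .$$

Here $w$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$, so $\mathbb Ew^2=1/(D-1)$ and $\mathbb Ew^4=3/(D^2-1)$.

For $\ell=3$, we have $P_3(0)=0$ and $P_3(-1/D)=(3D+2)/D^3>0$. For $\ell\ge4$,

$$
(m-1)|P_\ell(z)|\le(m-1)\,\mathbb E\big(z^2+(1-z^2)w^2\big)^2=
\begin{cases}3/(m+1)\le3/4,&k=2,\\ (3D+2)/D^2\le7/8,&k=3.\end{cases}
$$

Thus $1+(m-1)P_\ell(z)\ge1/8$ for every $\ell\ge3$. ∎

### 4. Recovering derivatives

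**Lemma C.5 (Lower levels).** *Let $r+s\le t-1$, let $M$ be admissible, and let $\nu\in\mathcal E'(\mathcal U_{rs})$. There is $\omega\in\mathcal E'(K^\circ)$ such that $\omega(\Phi)=\nu(\partial^M\varphi_{rs})$ for every smooth family of level $r+s$.*

*Proof.* Give partners to all rows and columns, so that $X$ has size $kr\times ks$. We have $(r+s)+t+k-2\le q$ and $k(r+s)+k-2\le q$. By Lemma C.2(3), each $A\in\mathcal U_{rs}$ therefore has a completion in $K^\circ$ whose block $X$ lies in $\mathcal U_{kr,ks}$. Lemma C.2(1) gives smooth completions $O(X)\in K^\circ$ near this block.

The operator $\mathsf D_\theta$ kills every term of $\Phi$ whose rows or columns miss one of the groups. At level $r+s$, each remaining term selects exactly one member of every group and nothing else. By Lemma C.3,

$$\partial^M\varphi_{rs}(A)=\partial_X^{\widetilde M}\big[(\partial_\theta\mathsf D_\theta\Phi)(O(X))\big].$$

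Evaluate the right side with the partner entries held fixed. This expresses $\partial^M\varphi_{rs}$ locally as a continuous linear function of $\Phi\in C^\infty(K^\circ)$. Apply $\nu$ using a finite partition of unity on its support. ∎

At level $t$, there are too few copies to vary all the partners freely. Lemma C.4 replaces the partners of the last column.

**Lemma C.6 (Top level).** *Let $r+s=t$ and let $M$ be admissible. The supremum of $|\partial^M\varphi_{rs}|$ on any fixed compact subset of $\mathcal U_{rs}$ is controlled.*

*Proof.* By compactness, it suffices to work near one matrix $A$. Leave the last column unpartnered and write $X=(X_0,y)$. Here $X_0$ has $p=kr$ rows and $p'=k(s-1)$ columns, and $y\in\mathbb R^p$. Since $p+(p'+1)+k-2=q$, Lemma C.2(3) extends $A$ to a point $X_*\in\mathcal U_{p,p'+1}$.

Take a small real cube about $(0,X_*)$ in the variables $(\theta,X_0,y)$, with $X\in\mathcal U_{p,p'+1}$ throughout. Let $Q$ be its $y$-factor. Since $\|X_*\|<1$, we may assume that $F_\theta(X)$ is holomorphic and bounded by $C\|\varphi\|$ on the polydisc required in Lemma B.1.

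Fix $(\theta,X_0)$ in the cube and a completion $O$ of $X_0$. The remaining $m=q-p'=kr+k-1\ge2k-1$ columns are mixed by a subgroup $K_m$. For $v\in S=K_me_{p'+1}$, let $y(v)$ consist of the first $p$ entries of $Ov$. Put $\Psi(v)=F_\theta(X_0,y(v))$.

A term of $\Phi$ that survives $\mathsf D_\theta$ meets all $r$ row groups and all $s-1$ partnered column groups. If it uses only the first $p'$ columns, it is unchanged by $O\mapsto Oh$ for $h\in K_m$. Otherwise, since the level is $t$, it uses exactly one member of each such group and one further column. Hence

$$(\mathsf D_\theta\Phi)(Oh)=\gamma+\sum_{j>p'}\Psi(he_j),$$

with $\gamma$ independent of $h$. The left side has modulus at most $2^{t-1}\|\Phi\|$. Lemma C.4 gives $\|\Psi-\Psi_{\le2}\|_2\le C\|\Phi\|$.

We now transfer this estimate to the variable $y$. The sphere $S$ has dimension $p$. By Lemma C.2(1) and (2), the image of $v\mapsto y(v)$ contains $Q$, so this affine map has rank $p$. In suitable coordinates $(u,w)\in\mathbb R^p\times\mathbb R$ on the normalized sphere, it reads $y=y_0+Tu$ with $T$ invertible.

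The image lies in the unit ball, so $\|T\|\le1$. The density of $u$ is proportional to $(1-|u|^2)^{-1/2}$. Thus the density of $y$ on $Q$ is bounded below by a constant depending only on $p$.

The function $\Psi$ is even in $w$, and hence so is $\Psi_{\le2}$. Since $w^2=1-|u|^2$, the latter is a polynomial of degree at most $2$ in $y$. Therefore

$$\inf_{\deg P\le2}\|F_\theta(X_0,\cdot)-P\|_{L^2(Q)}\le C\|\Phi\|,$$

uniformly in $(\theta,X_0)$.

Let $\beta$ be the last column of $\widetilde M$, so that $|\beta|\ge3$. Lemma B.1 in the variable $y$ shows that $\partial_y^\beta F_\theta(X)$ is controlled on the cube. Use this bound with $\tau^2$ in place of $\tau$, and apply Lemma B.1 to $\partial_y^\beta F_\theta$ in all variables on a smaller cube. It follows that $\partial_X^{\widetilde M}\partial_\theta F_\theta$ is controlled near $X_*$. Lemma C.3 completes the proof. ∎

### 5. Proof of Proposition C.1

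*Induction on the level.* We claim that for $1\le\ell\le t-1$ there is $\omega\in\mathcal E'(K^\circ)$ such that

$$\omega(\Phi)=\varphi_0+\sum_{r+s\le\ell}\lambda_{rs}(\varphi_{rs})\tag{C1}$$

for all smooth families of level $\ell$. Each $\lambda_{rs}$ is to be a finite combination of Taylor coefficients at $0$ with non-admissible exponents. For $\ell=1$ the sum $\Phi$ is constant, and evaluation at any point of $K^\circ$ works.

Suppose that $\omega$ satisfies (C1) at level $\ell-1$, where $\ell\le t$. For $r+s=\ell$, define $\nu\in\mathcal E'(\mathcal U_{rs})$ by

$$\nu(f)=\omega\Big(\sum_{|I|=r,\,|J|=s}f^{\rm sym}(O_{IJ})\Big),$$

where $f^{\rm sym}$ is the symmetrization of $f$.

We first show that $\nu(A^N)=0$ for every non-admissible $N$ of sufficiently large total degree $|N|$. Suppose that a row sum of $N$ is at most $2$; columns are treated in the same way. If $|N|>2$, then $r\ge2$. For $k=2$, the symmetrization vanishes unless all row and column sums are even, so assume that they are.

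Up to a factor, the argument of $\omega$ is the sum of the monomial over ordered tuples of distinct rows and distinct columns. Sum over the index of the low-degree row, with the other row indices $I'$ fixed. For degrees $0$, $1$ and $2$, respectively, use

$$
\sum_{i\notin I'}1=q-r+1,\qquad
\sum_{i\notin I'}O_{ij}=1-\sum_{i\in I'}O_{ij},\qquad
\sum_{i\notin I'}O_{ij}O_{ij'}=\delta_{jj'}-\sum_{i\in I'}O_{ij}O_{ij'} .
$$

The middle identity is needed only for $k=3$. The result is the sum of a polynomial family of level $\ell-1$. Its constant is zero and all its monomials have degree at least $|N|-2$. By (C1), $\omega$ vanishes on it when $|N|$ is large.

Consequently,

$$\lambda_{rs}(f)=\sum_{N\text{ non-admissible}}\nu(A^N)\,\frac{\partial^Nf(0)}{N!}$$

is a finite sum, and $\nu-\lambda_{rs}$ vanishes on every non-admissible monomial. The admissible monomials span an ideal with finitely many monomial generators $A^{M_i}$. Apply Lemma B.2 to $\nu-\lambda_{rs}$ for each $(r,s)$. For all smooth families of level $\ell$, this gives

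$$\omega(\Phi)=\varphi_0+\sum_{r+s\le\ell}\lambda_{rs}(\varphi_{rs})+\sum_{r+s=\ell}\sum_i\nu_{rs,i}(\partial^{M_i}\varphi_{rs}).\tag{C2}$$

If $\ell<t$, Lemma C.5 absorbs the last sum into $\omega$. This proves (C1) at level $\ell$ and completes the induction.

*The constant term is controlled.* Apply (C2) with $\ell=t$ to an admissible family. All $\lambda_{rs}(\varphi_{rs})$ vanish. The distributions $\nu_{rs,i}$ have compact support and finite order, and further differentiation preserves admissibility of the exponent. The last sum is therefore controlled by Lemma C.6.

On $K^\circ$, all submatrices occurring in $\Phi$ have norm less than $1$. Hence $\Phi-\varphi_0$ extends holomorphically, with bound $C\|\varphi\|$, in finitely many exponential charts covering the support of $\omega$. Lemma B.1 with $P=-\varphi_0$ controls its derivatives of positive order, and $\Phi$ itself is trivially controlled. Thus $\omega(\Phi)$ is controlled, and so is $\varphi_0$. After rescaling $\tau$,

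$$|\varphi_0|\le CL_\tau^C\|\Phi\|+\tau\|\varphi\|.$$

*Duality.* View $\varphi_0$ as a linear functional of the pair $(\Phi,(\varphi_{rs}))$. By Hahn–Banach, it is the sum of a functional of $\Phi\in C(K_q)$ with norm at most $CL_\tau^C$ and a functional of $(\varphi_{rs})$ with norm at most $\tau$. The first is integration against a complex measure $\mu$.

Conjugating Taylor coefficients preserves admissibility and $\|\varphi\|$, so we may replace $\mu$ by its real part. The constant family shows that $\int d\mu=1$. ∎

## Appendix D: Tolerant testing

Let $q=kt-1$ and $\chi(O)=\langle\psi^{\otimes q}|\Gamma(O)|\psi^{\otimes q}\rangle$. For $k=3$, put $\bar\chi=\chi$. For $k=2$, let $\bar\chi(O)$ be the average of $\chi(SOS')$ over independent uniform diagonal sign matrices $S,S'$.

**Lemma D.1 (Expansion around a closest target).** *For fermions, suppose that a closest target is even. There is an admissible family with*

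$$\varphi_0=(1-d^2)^q,\qquad\|\varphi\|\le d^2,\qquad\sup_{K_q}|\bar\chi-\Phi|\le4^qd^{\,t+1}.$$

*Proof.* Since $W^{\otimes q}$ commutes with $\Gamma(O)$, we may assume by (G1) that $\psi=\sqrt{1-d^2}\,\Omega+\xi$. For $k=2$, the sign averages project every copy onto even particle number, so we replace $\xi$ by its even part. In all cases, $\|\xi\|\le d$ and every component of $\xi$ has at least three particles.

Expand the bra and the ket. Consider the term with $\xi$ in the bra positions $I$ and the ket positions $J$, and let $r=|I|$ and $s=|J|$. It equals $\varphi_{rs}(O_{IJ})$, where

$$\varphi_{rs}(A)=(1-d^2)^{q-(r+s)/2}\,\langle\xi^{\otimes r}|\Gamma(A)|\xi^{\otimes s}\rangle .$$

It vanishes if exactly one of $r,s$ is zero, and it equals $(1-d^2)^q$ if both are zero.

Decomposing by total particle number writes $\varphi_{rs}$ as a series of homogeneous polynomials. By Cauchy–Schwarz, the series converges uniformly on the closed unit ball and is bounded by $d^{r+s}$. The row and column sums of each monomial are the particle numbers in the individual bra and ket copies, so they are at least $3$. The function is symmetric because the factors are identical, and even when $k=2$.

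Keep the terms with $r+s\le t$. There are at most $4^q$ others. ∎

**Proof of Theorem 1.** Since $\Delta\le b$ and $t\ge2$, taking $C$ large forces $b$ to be as small as we need. The tester has two stages.

*Coarse stage.* The test in (G2) rejects with probability at most $3b^2$ when $d\le b$, and at least $6b^2$ when $d\ge12b$. We distinguish these cases with $O(b^{-2}\log(1/\delta))$ repetitions and reject in the second. It remains to treat inputs with $d\le12b\le1/2$.

For fermions, a parity measurement then returns the parity of the closest target with probability at least $3/4$. Take a majority over $O(\log(1/\delta))$ copies. If the result is odd, apply one fixed Majorana operator to every later copy. This preserves $d$ and makes the closest target even.

*Fine stage.* Take $\mu$ from Proposition C.1 with $\tau=\Delta/(1152\,b)$. Then $\|\mu\|\le C_1L^{C_1}$, with $C_1$ depending only on $k$ and $t$. Draw $O$ from $|\mu|/\|\mu\|$ and perform the Hadamard test of $\Gamma(O)$, or of $\Gamma(SOS')$ when $k=2$.

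The outcome $Y\in\{0,1\}$ has conditional mean $(1-\operatorname{Re}\bar\chi(O))/2$. This mean is at most $qd^2$, because the tensor power of a closest target gives $Y=0$ with certainty. Record

$$Z=2\|\mu\|\,\frac{d\mu}{d|\mu|}(O)\,Y .$$

Then $\mathbb EZ=1-\operatorname{Re}\int\bar\chi\,d\mu$. Put $p(d)=1-(1-d^2)^q$. Proposition C.1 and Lemma D.1 give

$$|\mathbb EZ-p(d)|\le\tau(12b)^2+4^q\|\mu\|(12b)^{t+1}\le\frac{b\Delta}{4},$$

where the last step uses $\Delta\ge Cb^tL^C$ with $C$ large. Moreover, $\mathbb EZ^2\le4q\|\mu\|^2(12b)^2$.

The function $p$ is increasing. For small $b$,

$$p(b)-p(a)\ge q(1-b^2)^{q-1}(b^2-a^2)\ge b\Delta .$$

It therefore suffices to estimate $\mathbb EZ$ to within $b\Delta/8$ and compare the estimate with $(p(a)+p(b))/2$. A median of means does this in $O(q\|\mu\|^2\Delta^{-2}\log(1/\delta))$ rounds. Allow error $\delta/3$ for each of the coarse test, the parity vote and this estimate. ∎

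## Appendix E: Copy lower bounds

### 1. States with a hidden sign

Fix $q\ge k-1$. For small $x>0$, define unit vectors

$$\psi_\pm\propto\Omega+x\,u\pm x^k\zeta$$

using the following table. The sign $\varsigma\in\{\pm1\}$ is fixed in the proof below. By (G3), we may compute distances using only the modes that appear.

| Family | $u$ | $\zeta$ |
|---|---|---|
| $\mathcal G_{\rm F}$ | $\sum_{j=1}^{q+1}a_{2j-1}^\dagger a_{2j}^\dagger\,\Omega$ | $\prod_{j=1}^{q+1}a_{2j-1}^\dagger a_{2j}^\dagger\,\Omega$ |
| $\mathcal G_0$ | $\lvert2\rangle$ | $\lvert2q+2\rangle$ |
| $\mathcal G$ | $\lvert1\rangle$ | $\varsigma\lvert q+1\rangle$ |

**Lemma E.1 (Hard pair).** *The states $\psi_+^{\otimes q}$ and $\psi_-^{\otimes q}$ agree after dephasing in total particle number. For every sufficiently small $b>0$, some $x$ gives*

$$d(\psi_-)=b,\qquad d(\psi_+)\le b-c\,b^{(q+1)/k}.$$

*Proof.* Both vectors have the same normalization factor, which is $1+O(x^2)$. The vector $\zeta$ has $q+1$ times as many particles as $u$. A tensor term with $i$ factors $u$ and $j$ factors $\zeta$ thus has particle number proportional to $i+(q+1)j$. Since $i\le q$, this number determines $j$. In each number sector, the two tensor powers therefore differ only by the sign $(-1)^j$. This proves the first claim.

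Next, $d(\psi_\pm)=O(x^k)$. For fermions, compare with the Gaussian vector $\exp(x\sum_ja^\dagger_{2j-1}a^\dagger_{2j})\Omega$. For bosons, use Bargmann coordinates $|m\rangle\leftrightarrow z^m/\sqrt{m!}$. Compare with $\exp(xz^2/\sqrt2)$ for $\mathcal G_0$, and with $\exp(xz-x^2z^2/2)$ for $\mathcal G$. Each of these vectors equals $\Omega+xu+O(x^k)$.

Let $g$ be a closest target to $\psi_-$, with positive overlap. Then $\|g-\psi_-\|=O(x^k)$, so

$$\langle\Omega|g\rangle=1+O(x^2),\qquad g/\langle\Omega|g\rangle=\Omega+xu+O(x^k).$$

We claim that, for a constant $\gamma>0$,

$$\langle\zeta|g\rangle=\gamma\,x^{q+1}(1+O(x)).\tag{E1}$$

*Fermions.* A Gaussian vector with vacuum amplitude $1$ has the form $\exp(\sum_{i<j}Z_{ij}a_i^\dagger a_j^\dagger)\Omega$, with $Z$ antisymmetric. Here $Z_{2j-1,2j}=x+O(x^2)$, and the other entries above the diagonal are $O(x^2)$. The amplitude of $\zeta$ is $\operatorname{Pf}Z=x^{q+1}(1+O(x))$.

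*Centered bosons.* The vector is $\exp(Zz^2/2)$ with $Z=\sqrt2\,x+O(x^2)$. The amplitude of $\zeta$ is a positive multiple of $Z^{q+1}$.

*General bosons.* The vector is $\exp(\beta z+Zz^2/2)$ with $\beta=x+O(x^3)$ and $Z=-x^2+O(x^3)$. Its coefficient of $z^m$ is $x^m(h_m/m!+O(x))$, where

$$h_m=\sum_j(-1)^j\binom m{2j}(2j-1)!!,\qquad h_0=h_1=1,\qquad h_{m+1}=h_m-mh_{m-1}.$$

We check that $h_m\ne0$ for $m\ge3$. For an odd prime $p$, the sum gives $h_p\equiv1\pmod p$, and the recurrence gives $h_{p+1}\equiv1$. The sequence is therefore $p$-periodic modulo $p$, so $h_m\equiv1$ whenever $p$ divides $m(m-1)$. Such an odd prime exists for every $m\ge3$. Since $q+1\ge3$, choosing $\varsigma=\operatorname{sgn}h_{q+1}$ proves (E1).

Put $b=d(\psi_-)$. For small $x$, (E1) gives

$$\operatorname{Re}\langle g|\psi_+\rangle\ge\sqrt{1-b^2}+\gamma x^{q+1+k}.$$

Squaring yields $b^2-d(\psi_+)^2\ge\gamma x^{q+1+k}$. In particular, $b>0$. Since $b\le Cx^k$,

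$$b-d(\psi_+)\ge\frac{\gamma x^{q+1+k}}{2b}\ge c\,x^{q+1}\ge c'\,b^{(q+1)/k}.$$

Finally, $d(\psi_-)$ is continuous in $x$ and vanishes at $x=0$, so it takes every sufficiently small positive value. ∎

### 2. Adaptive measurements

For $V\in U(n)$, let $\widehat V$ be the corresponding passive Gaussian unitary on one copy.

**Lemma E.2 (Random modes).** *Let $\psi$ be a state such that $\psi^{\otimes q}$ has at most $\kappa$ particles. Put $\Psi_V=(\widehat V\psi)^{\otimes q}$, with $V$ Haar random. Consider an adaptive protocol with $T$ rounds and block size $q$. Let $P$ be the law of its transcript when every block is $\Psi_V$, with the same $V$ in all rounds. Let $Q$ be the law when the blocks are independent copies of $\bar\rho=\mathbb E|\Psi_V\rangle\langle\Psi_V|$. Then*

$$\mathrm{TV}(P,Q)\le7H+2\sqrt H,\qquad H=\frac{C_0\,\kappa^3\,T^2\log(nq+1)}{n}.$$

*Proof.* We write outcomes as discrete; in general, sums become integrals.

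*Information about $V$.* Every block lies in a fixed space of dimension at most $(nq+1)^\kappa$. Let $h$ be the history before a given round, and let $\pi_h$ be the posterior law of $V$. Holevo's bound gives

$$\mathbb E_P\,D_{\rm KL}(\pi_h\,\|\,\mathrm{Haar})=I(V;h)\le T\kappa\log(nq+1).$$

*One round.* Fix $h$, and let $(E_y)$ be the next measurement. Couple $V\sim\pi_h$ with a Haar random $V'$ as in (B1). The numbers $\sqrt{P(y|h)}$ and $\sqrt{Q(y|h)}$ are the $L^2$ norms of the random vectors $E_y^{1/2}\Psi_V$ and $E_y^{1/2}\Psi_{V'}$. The triangle inequality gives

$$\sum_y\Big(\sqrt{P(y|h)}-\sqrt{Q(y|h)}\Big)^2\le\mathbb E\|\Psi_V-\Psi_{V'}\|^2\le\kappa^2\,\mathbb E\|V-V'\|_{\rm HS}^2 .$$

The last step uses $\|V^{\otimes j}-V'^{\otimes j}\|\le j\|V-V'\|$ in each particle sector. Denote the left side in round $i$ by $H_i$. Combining the two displays with (B1) gives $\sum_i\mathbb E_PH_i\le H$.

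*All rounds.* Let $X_i=1-\sqrt{Q(y_i|h)/P(y_i|h)}$, evaluated at the observed outcome. Under $P$,

$$\mathbb E[X_i|h]=H_i/2,\qquad\mathbb E[X_i^2|h]\le H_i .$$

Hence $\sum_i\mathbb EX_i^2\le H$. Orthogonality of martingale differences gives $\mathbb E|\sum_iX_i|\le H/2+\sqrt H$.

Except with probability $4H$, all $X_i\le1/2$. In that case $-\log(1-X_i)\le X_i+X_i^2$ for every $i$. Using $1-e^{-z}\le z$, we obtain

$$
\mathrm{TV}(P,Q)=\mathbb E_P\Big[1-\prod_i(1-X_i)^2\Big]_+
\le4H+2\,\mathbb E\Big|\sum_iX_i\Big|+2\sum_i\mathbb EX_i^2\le7H+2\sqrt H.\qquad∎
$$

**Proof of Theorem 2.** Take $\psi_\pm$ from Lemma E.1 and append vacuum modes to reach $n$ modes. Passive unitaries preserve each target family. For every $V$, the hypothesis on $b-a$ therefore gives

$$d(\widehat V\psi_+)\le a,\qquad d(\widehat V\psi_-)=b.$$

Run the tester on these inputs with $V$ Haar random. Its two transcript laws must satisfy $\mathrm{TV}(P_+,P_-)\ge1/3$.

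Haar measure is invariant under $V\mapsto e^{i\theta}V$, which dephases the total particle number. By Lemma E.1, both signs give the same state $\bar\rho$, and hence the same law $Q$.

A tester using at most $T$ copies has at most $T$ rounds. Lemma E.2 with $\kappa=2q(q+1)$ now gives

$$\tfrac13\le2\big(7H+2\sqrt H\big).$$

Thus $H$ is bounded below by a universal constant, and $T\ge c\sqrt{n/\log n}$. ∎
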